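# A Short Proof of Asymptotic Normality for the Beta Kernel Splicing Point Estimator, with a Corrected Bias Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funke and Hirukawa estimate the splicing point $t_0$ of a loss distribution by mapping the data into $[0,1]$ with a smooth increasing transformation $T$ and maximizing the gap between two shifted beta kernel density estimates. This paper gives a short, self-contained proof that their estimator is strongly consistent and, when $t_0$ is interior to the search interval, asymptotically normal. We assume i.i.d. data and a bounded transformed density that, after its jump is subtracted, is continuous at every point of the search interval and differentiable at the jump. The smoothing parameter $b$ and the shift $\Delta$ satisfy $b\to0$, $\Delta=o(b^{1/2})$ and $nb^{1/2}/\ln n\to\infty$. The proof rests on one Gaussian approximation to the kernel at complex design points and one exact identity. It confirms the original rate and variance, but shows that the factor $1-T(t_0)/2$ in the original bias must be replaced by $2T(t_0)-1$. Under these conditions, the original statement is valid exactly when $T(t_0)=4/5$ or $nb^{3/2}\to0$.

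**Keywords:** asymptotic bias; beta kernel; Cauchy's inequality; jump location; splicing point.

**JEL Classification Codes:** C13; C14; G22.

**MSC 2010 Codes:** 62G07; 62G20; 62P05.

## 1 Introduction

Insurance losses are often described by one model for ordinary claims and another for large claims. The point at which the two are joined must be estimated, and inference on it requires the centre and the spread of the estimator. If the density is discontinuous there, the task is to locate a jump.

Kernel estimation of density jumps is studied by Chu and Cheng (1996), among others. Funke and Hirukawa (2025a) treat skewed cost distributions by comparing two shifted gamma kernel estimates. Funke and Hirukawa (2025b), hereafter FH, first transform the data to the unit interval and then use the beta kernel of Chen (1999). Their Theorem 1 gives strong consistency. Their main result, Theorem 2, states asymptotic normality at the rate $\sqrt{n/b^{1/2}}$.

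The proof in FH is the only one known to us. It expands incomplete beta function ratios and polygamma functions, and it calculates the mean, variance and third moment of the slope of the criterion, as well as its curvature, one at a time. It involves two propositions and eight lemmata, with proofs of the lemmata left to a supplement. For uniform convergence and consistency it refers to arguments in Hirukawa et al. (2022) and Funke and Hirukawa (2025a).

This paper replaces those calculations with two observations. First, the beta kernel is an entire function of its design point. The leading term of Stirling's formula, combined with Cauchy's inequality, therefore approximates all derivatives of the kernel at once. Consistency, curvature and variance all follow from this approximation. Second, the bias needs no explicit higher-order term. A second difference of the smoothed step function vanishes *exactly* at the design point where the mean of the kernel equals the jump location. Beyond calculus and basic probability, we use only Stirling's formula, the inequalities of Cauchy and Bernstein, and Lindeberg's theorem. No result of FH is used.

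The second observation also reveals that Theorem 2 of FH is false as printed, because its bias coefficient is incorrect. We prove the theorem with the correct coefficient, with the same rate and variance, and for a larger range of tuning parameters. We then determine exactly when the printed version is true. Two conventions that FH use implicitly are spelled out in Section 3.1.

Several ingredients are borrowed. The linearization of the first-order condition is the one in FH, and is classical for kernel estimators of the mode (Parzen, 1962; Eddy, 1980). Normal approximations to beta and Dirichlet densities with real parameters appear in Moscovich et al. (2016) and Ouimet (2022). Passing to the complex domain is a familiar device for Bernstein polynomials (Lorentz, 1953). Uniform convergence by an exponential inequality on a grid is standard; for this family of kernels, see Hirukawa et al. (2022) and Ouimet and Tolosana-Delgado (2022). Our exact identity combines two classical recurrences for the incomplete beta function (DLMF, §8.17(iv)), which we rederive.

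Section 2 recalls the estimator. Section 3 states the conditions and results, and Section 4 concludes. The proofs are given in full in the Appendix.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function. For a function $f$, $f(c^\pm)$ are its one-sided limits and $f^{(j)}$ is its $j$th derivative. Limits are taken as $n\to\infty$, and "a.s." means almost surely. The letters $c$ and $C$ denote positive constants that are free of $n$ and may change from line to line.

## 2 The Estimator Based on Transformed Data

Let $X\in\mathbb R_+$ be a loss variable whose density $f_X$ jumps at a point $t_0$ of a known interval $I_0=[\underline t,\overline t]$, where $0<\underline t<\overline t<\infty$. For a known increasing map $T:\mathbb R_+\to[0,1]$, put $Y_i=T(X_i)$, $t_T=T(t_0)$ and $I_T=T(I_0)$. Write the density of $Y_i$ as

$$f_Y(y)=g_Y(y)+d_T\mathbf 1\{y<t_T\},\qquad d_T=f_Y(t_T^-)-f_Y(t_T^+)\ne0. \tag{1}$$

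We set $f_Y=0$ outside $[0,1]$ and regard (1) as the definition of $g_Y$ on $\mathbb R$. For continuously differentiable $T$, a change of variables gives

$$f_X(t_0^\pm)=f_Y(t_T^\pm)T'(t_0),\qquad d_0:=f_X(t_0^-)-f_X(t_0^+)=d_TT'(t_0). \tag{2}$$

The beta kernel with design point $y$ and smoothing parameter $b=b_n>0$ is

$$K_y(u)=\frac{\Gamma(1/b+2)\,u^{y/b}(1-u)^{(1-y)/b}}{\Gamma(y/b+1)\,\Gamma\{(1-y)/b+1\}},\qquad 0<u<1, \tag{3}$$

and $K_y(u)=0$ for other $u$. Given a shift $\Delta=\Delta_n>0$, FH define

$$\hat J(y)=\frac1n\sum_{i=1}^n\{K_{y-\Delta}(Y_i)-K_{y+\Delta}(Y_i)\},\qquad \hat t_T\in\arg\max_{y\in I_T}|\hat J(y)|,\qquad \hat t_B=T^{-1}(\hat t_T).$$

They call $|\hat J|$ the diagnostic function. Our results hold for any measurable choice of its maximizer.

## 3 Convergence Properties of the Estimator

### 3.1 Regularity Conditions

**Assumption 1.** The observations $X_1,X_2,\ldots$ are independent copies of $X$.

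**Assumption 2.** The function $g_Y$ in (1) is bounded, continuous at every point of $I_T$, and differentiable at $t_T$.

**Assumption 3.** $T$ is strictly increasing and continuously differentiable, and $T'>0$ on $I_0$.

**Assumption 4.** $b\to0$, $\Delta/b^{1/2}\to0$ and $\ln n/(nb^{1/2})\to0$.

Assumption 3 makes $I_T$ a compact subinterval of $(0,1)$. Each assumption follows from its namesake in FH. They require a Lipschitz third derivative of $g_Y$ on $I_T$, a Lipschitz $T'$ and certain normalizations of $T$. Their tuning parameters tend to zero and satisfy

$$\frac{b^{3/4}}{\Delta}+\frac{\Delta}{b^{1/2+\delta_1}}+\frac{b^{1/2-4\delta_1}}{n^{1-\delta_2}\Delta^2}\to0,\qquad \frac{\ln n}{nb^{3/2-\kappa}}=O(1) \tag{4}$$

for some small $\delta_1,\delta_2>0$ and some $\kappa\in[0,1)$. Multiplying the third term of (4) by the square of the second shows that

$$\ln n/(nb^{1/2})=o(b^{6\delta_1}). \tag{5}$$

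Hence Assumption 4 holds. We need no lower bound on $\Delta$.

Two conventions are implicit in FH. First, their smooth decomposition (1) is understood to hold on both sides of each endpoint of $I_T$, as their uniform expansion over $I_T$ presupposes. Otherwise $f_Y$ could have a second, larger jump at an endpoint. Continuity in Assumption 2 is accordingly two-sided.

Second, their use of a first-order condition presupposes that $t_0$ is interior to $I_0$. We assume this only for asymptotic normality, where it cannot be dropped. At an endpoint $\hat t_B-t_0$ has a fixed sign, which rules out the asserted normal limit when $nb^{3/2}\to0$.

### 3.2 Approximation to the Rescaled Diagnostic Function

Near $t_T$ the kernel has approximate standard deviation

$$h:=\sqrt{b\,t_T(1-t_T)}.$$

We measure distances in this unit. Let $\epsilon:=\Delta/h$ and $\rho:=\sqrt{\ln n/(nh)}$, both of which tend to zero. Define

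$$\hat M(s):=\frac{\hat J(t_T+hs)}{2\epsilon d_T},\qquad M(s):=E\{\hat M(s)\},\qquad S:=\{s:t_T+hs\in I_T\}.$$

Then $0\in S$, and $\hat s:=(\hat t_T-t_T)/h$ maximizes $|\hat M|$ on $S$. The first proposition says that $\hat M$ and its first two derivatives approach those of $\phi$.

**Proposition 1.** *Under Assumptions 1–4, for $j=0,1,2$,*

*(i) $\sup_{s\in S}|M^{(j)}(s)-\phi^{(j)}(s)|\to0$;*

*(ii) $\sup_{s\in S}|\hat M^{(j)}(s)-M^{(j)}(s)|=O(\rho)$ a.s.*

The position of the maximizer is thus governed by the slope of $\hat M$ at the origin, which the second proposition describes.

**Proposition 2.** *Let $\bar f:=\{f_Y(t_T^-)+f_Y(t_T^+)\}/2$. Under Assumptions 1–4,*

*(i) $M'(0)=\phi(0)(2t_T-1)b/h+o(h)$;*

*(ii) $Z_n:=\sqrt{nh}\,\{\hat M'(0)-M'(0)\}\xrightarrow{d}N\big(0,\,3\bar f/(8\sqrt\pi\,d_T^2)\big)$.*

### 3.3 Consistency

**Theorem 1.** *Under Assumptions 1–4,*

$$|\hat t_B-t_0|=O\left(b+\sqrt{\frac{b^{1/2}\ln n}{n}}\right)\quad a.s.$$

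This contains Theorem 1 of FH, which gives the rate $b^{1/2+\delta_1}$ under (4). Indeed, the first two terms of (4) imply $b=o(b^{1/2+\delta_1})$, and the square root is $o(b^{1/2+3\delta_1})$ by (5).

### 3.4 Asymptotic Normality

**Theorem 2.** *Suppose that Assumptions 1–4 hold and that $t_0$ is interior to $I_0$. Then*

$$\sqrt{\frac{n}{b^{1/2}}}\left[\hat t_B-t_0-\left\{\frac{2T(t_0)-1}{T'(t_0)}+o_p(1)\right\}b\right]\xrightarrow{d}N(0,V_B), \tag{6}$$

*where*

$$V_B=\frac{3\sqrt\pi\sqrt{T(t_0)\{1-T(t_0)\}}}{4d_0^2\,T'(t_0)}\left\{\frac{f_X(t_0^-)+f_X(t_0^+)}{2}\right\}.$$

The statement printed in FH has the same $V_B$ and reads

$$\sqrt{\frac{n}{b^{1/2}}}\left[\hat t_B-t_0-\left\{\frac{1-T(t_0)/2}{T'(t_0)}\right\}b\{1+o_p(1)\}\right]\xrightarrow{d}N(0,V_B). \tag{7}$$

Each display asserts that the convergence holds for some $o_p(1)$ sequence. We write that sequence additively in (6) because the bias coefficient can vanish.

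**Corollary 1.** *Under the conditions of Theorem 2, (7) holds if and only if $T(t_0)=4/5$ or $nb^{3/2}\to0$.*

**Remark 1.** Statement (7) fails within the assumptions of FH. Take

$$I_0=[3,5],\quad t_0=4,\quad T(x)=\frac{x}{4+x},\quad f_Y(y)=\frac12+\mathbf 1\{y<1/2\}\ \text{ on }[0,1].$$

Let $b=n^{-2/3}$ and $\Delta=b^{0.7}$. Then $T$ is their transformation $T_3$, $g_Y$ is constant on $[0,1]$, and (4) holds with $\kappa=1/2$ and any $\delta_1,\delta_2\in(0,0.01]$. Theorem 2 gives $n^{2/3}(\hat t_B-4)\xrightarrow{d}N(0,96\sqrt\pi)$, whereas (7) would give a limit with mean $12$.

**Remark 2.** Symmetry offers an independent check. Since $K_{1-y}(1-u)=K_y(u)$, reflecting the transformed data and $I_T$ about $1/2$ turns $\hat t_T$ into $1-\hat t_T$. A bias coefficient for $\hat t_T$ that depends on $t_T$ alone must therefore change sign under $t_T\mapsto1-t_T$. This is true of $2t_T-1$ but not of $1-t_T/2$. The discrepancy enters through Lemma A5 of FH. By Proposition 2(i), the factor $2-t_T$ in that lemma should be $2(2t_T-1)$.

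**Remark 3.** The bias of order $b$ vanishes when $T(t_0)=1/2$. This supports the recommendation of FH to map the midpoint of $I_0$ to $1/2$.

## 4 Conclusion

After rescaling, the diagnostic function of FH converges to the normal density. Consistency follows, and for an interior splicing point so does asymptotic normality. A single application of Stirling's formula supplies every kernel approximation required, and an exact identity supplies the bias. The rate and variance reported by FH are confirmed, while their bias factor must be replaced by $2T(t_0)-1$. These results concern deterministic tuning parameters, and we have not studied cross-validated ones.

## A Appendix

We abbreviate $t=t_T$, $d=d_T$, $f=f_Y$ and $g=g_Y$, and we take $n$ sufficiently large. Note that $b$ is a constant multiple of $h^2$. Put $W_i=(Y_i-t)/h$, which has density $hf(t+hv)$, and define

$$k(s,v):=hK_{t+hs}(t+hv),\qquad \ell(s,v):=-\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\partial_sk(s+a,v)\,da.$$

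By the definition of $\hat J$,

$$\hat M(s)=\frac1{nhd}\sum_{i=1}^n\ell(s,W_i). \tag{A1}$$

By (1), $M=M_0+M_1$, where

$$M_0(s):=\int_{-\infty}^0\ell(s,v)\,dv,\qquad M_1(s):=\frac1d\int_{\mathbb R}\ell(s,v)g(t+hv)\,dv.$$

### A.1 Proof of Proposition 1

We begin with the approximation to the kernel.

**Lemma A1.** *Fix an integer $j\ge0$ and $R>0$. For all large $n$ and all real $s,v$,*

$$|\partial_s^jk(s,v)|\le Ce^{-|v-s|}\qquad\text{if }\operatorname{dist}(s,S)\le R, \tag{A2}$$

$$|\partial_s^j\{k(s,v)-\phi(v-s)\}|\le Che^{-|v|}\qquad\text{if }|s|\le R. \tag{A3}$$

*Proof.* By (3), $k(\cdot,v)$ is entire. Cauchy's inequality states that $|F^{(j)}(s)|\le j!\max_{|w-s|=1}|F(w)|$ for entire $F$. Since $R$ is arbitrary, it suffices to prove both bounds for $j=0$ and *complex* $s$.

Let $\operatorname{dist}(s,S)\le R$, so that $z=t+hs$ lies within $Rh$ of $I_T$, and let $u=t+hv\in(0,1)$. Stirling's formula states that $\Gamma(w+1)=\sqrt{2\pi w}\,(w/e)^w\{1+O(1/|w|)\}$ uniformly as $|w|\to\infty$ with $\operatorname{Re}w>0$ (DLMF, §5.11). Applying it to the three gamma functions in (3) gives, uniformly in $z$ and $u$,

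$$k(s,v)=\{1+O(b)\}\sqrt{\frac{t(1-t)}{2\pi z(1-z)}}\;e^{-D(z)/b},\qquad D(z):=z\ln\frac zu+(1-z)\ln\frac{1-z}{1-u}. \tag{A4}$$

With principal branches, $D$ is holomorphic on $0<\operatorname{Re}z<1$, and

$$D(u)=D'(u)=0,\qquad D''(z)=\frac1{z(1-z)}.$$

Put $x=\operatorname{Re}z$. Because $D''\ge4$ on $(0,1)$, we have $D(x)\ge2(x-u)^2$, which is Pinsker's inequality. Moreover, $D'(x)$ is real, $z-x$ is purely imaginary and $O(h)$, and $D''$ is bounded between $x$ and $z$ independently of $u$. Taylor's formula thus gives $\operatorname{Re}D(z)=D(x)+O(b)$. Hence

$$|k(s,v)|\le C\exp\{-2t(1-t)(v-\operatorname{Re}s)^2\}. \tag{A5}$$

This also holds for $u\notin(0,1)$, where $k=0$, and it implies (A2).

Now let $|s|\le R$. If $|v|\le h^{-1/3}$, then $u\in(0,1)$, and $t(1-t)D''=1+O\{h(1+|v|)\}$ on the segment from $u$ to $z$. Taylor's formula at $u$, with integral remainder, yields

$$D(z)/b=(v-s)^2/2+O\{h(1+|v|)^3\}.$$

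The error term is bounded, so (A4) becomes $k(s,v)=\phi(v-s)[1+O\{h(1+|v|)^3\}]$. This gives (A3) for these $v$. If $|v|>h^{-1/3}$, then by (A5) both $|k(s,v)|$ and $|\phi(v-s)|$ are at most $Ce^{-2|v|}\le Che^{-|v|}$. ■

Averaging the lemma over $[s-\epsilon,s+\epsilon]$, and using $\int k(s,v)\,dv=1$, we obtain for each fixed $j$ and $R$

$$|\partial_s^j\ell(s,v)|\le Ce^{-|v-s|}\quad\text{and}\quad\int_{\mathbb R}\partial_s^j\ell(s,v)\,dv=0\qquad\text{if }\operatorname{dist}(s,S)\le1, \tag{A6}$$

$$|\partial_s^j\{\ell(s,v)-\phi'(v-s)\}|\le C(h+\epsilon)e^{-|v|}\qquad\text{if }|s|\le R. \tag{A7}$$

The bound (A2) justifies every differentiation under an integral sign, here and below.

**Proof of (i).** Let $\omega(\delta)=\sup\{|g(u)-g(y)|:y\in I_T,\ |u-y|\le\delta\}$. By Assumption 2 and compactness, $\omega$ is bounded and $\omega(0^+)=0$. The zero integral in (A6) allows us to subtract $g(t+hs)$ from $g(t+hv)$ in the integral for $M_1^{(j)}(s)$. Therefore

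$$\sup_{s\in S}|M_1^{(j)}(s)|\le C\int_{\mathbb R}e^{-|w|}\omega(h|w|)\,dw\to0.$$

Since $\int_{-\infty}^0\phi'(v-s)\,dv=\phi(s)$, (A7) shows that $M_0^{(j)}\to\phi^{(j)}$ uniformly on each interval $[-R,R]$. Furthermore, by (A6),

$$M_0^{(j)}(s)=\int_{-\infty}^0\partial_s^j\ell(s,v)\,dv=-\int_0^\infty\partial_s^j\ell(s,v)\,dv.$$

The first form for $s\ge0$ and the second for $s<0$ give $|M_0^{(j)}(s)|\le Ce^{-|s|}$ on $S$. The same bound holds for $\phi^{(j)}$, so the convergence is uniform on $S$.

**Proof of (ii).** For i.i.d. variables with $|\xi_i|\le\lambda$ and $E\xi_i^2\le\sigma^2$, Bernstein's inequality states that

$$P\left\{\Big|\sum_{i=1}^n(\xi_i-E\xi_i)\Big|>x\right\}\le2\exp\left(-\frac{x^2}{2n\sigma^2+4\lambda x/3}\right),\qquad x>0.$$

For $\xi_i=\partial_s^j\ell(s,W_i)$, (A6) and boundedness of $f$ allow $\lambda=C$ and $\sigma^2=Ch$. Thus, for a sufficiently large constant $A$, all large $n$ and all $s\in S$,

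$$P\{|\hat M^{(j)}(s)-M^{(j)}(s)|>A\rho\}\le2\exp\left(-\frac{cA^2\ln n}{1+A\rho}\right)\le2n^{-5}.$$

Take a grid of mesh $h\rho$ in $S$. It has $O(h^{-2}\rho^{-1})=O(n^3)$ points, because $nh\to\infty$. By the Borel–Cantelli lemma, almost surely the deviation is at most $A\rho$ on the whole grid for all large $n$. By (A1) and (A6), $\hat M^{(j)}-M^{(j)}$ has Lipschitz constant at most $C/h$ on $S$. Passing from the grid to $S$ therefore adds only $O(\rho)$. ■

### A.2 Proof of Proposition 2

The bias comes from the following identity. Its design point $y_*$ is the one at which the mean of the kernel, $(y+b)/(1+2b)$, equals $t$.

**Lemma A2.** *Let $y_*=t+(2t-1)b$, with $b$ so small that $y_*\pm b\in(0,1)$. Then*

$$\int_0^t\{K_{y_*-b}(u)-2K_{y_*}(u)+K_{y_*+b}(u)\}\,du=0.$$

*Proof.* The kernel $K_{y_*}$ is the $Beta(p,q)$ density with $p=t(1/b+2)$ and $q=(1-t)(1/b+2)$. The kernels $K_{y_*\pm b}$ are the $Beta(p\pm1,q\mp1)$ densities. The product rule and $\Gamma(w+1)=w\Gamma(w)$ give

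$$\frac{d}{du}\left\{\frac{1-u}{q}K_{y_*}(u)\right\}=K_{y_*-b}(u)-K_{y_*}(u),\qquad \frac{d}{du}\left\{\frac upK_{y_*}(u)\right\}=K_{y_*}(u)-K_{y_*+b}(u).$$

Subtract and integrate. Since $K_{y_*}(0^+)=0$, the result is $\{(1-t)/q-t/p\}K_{y_*}(t)=0$. ■

**Proof of (i).** By (A6) and (A7), $\partial_s\ell(0,v)$ is dominated by $Ce^{-|v|}$, integrates to zero, and converges to $-\phi''(v)$. Assumption 2 gives $|g(u)-g(t)|\le C|u-t|$ for all $u$. By dominated convergence,

$$\frac{M_1'(0)}h=\frac1d\int_{\mathbb R}\partial_s\ell(0,v)\frac{g(t+hv)-g(t)}h\,dv\to-\frac{g'(t)}d\int_{\mathbb R}v\phi''(v)\,dv=0.$$

To handle $M_0'(0)$, write

$$G(s):=\int_{-\infty}^0k(s,v)\,dv=\Phi(-s)+r(s),\qquad\text{so that}\qquad G''(s)=s\phi(s)+r''(s).$$

By (A3), each derivative of $r$ is $O(h)$ uniformly on $[-1,1]$. Since $s\phi(s)$ is odd,

$$M_0'(0)=-\frac1{2\epsilon}\int_{-\epsilon}^\epsilon G''(a)\,da=-r''(0)+O(h\epsilon). \tag{A8}$$

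Put $\eta=b/h$ and $s_*=(2t-1)\eta$, both of which are $O(h)$. Lemma A2 says that

$$G(s_*-\eta)-2G(s_*)+G(s_*+\eta)=0.$$

As $G^{(4)}=O(1)$ on $[-1,1]$, the left-hand side equals $\eta^2G''(s_*)+O(\eta^4)$. Hence $G''(s_*)=O(h^2)$, and

$$-r''(0)=-r''(s_*)+O(h^2)=s_*\phi(s_*)+O(h^2)=s_*\phi(0)+O(h^2).$$

Substituting this into (A8) proves (i).

**Proof of (ii).** Let $\xi_i=\partial_s\ell(0,W_i)$, so that $Z_n=\sum_{i}(\xi_i-E\xi_i)/(d\sqrt{nh})$. We have $E\xi_i=O(h)$ by (A6). Since $\phi''$ is even, dominated convergence on each half-line gives

$$\frac{E\xi_i^2}h=\int_{\mathbb R}\{\partial_s\ell(0,v)\}^2f(t+hv)\,dv\to\bar f\int_{\mathbb R}\phi''(v)^2\,dv=\frac{3\bar f}{8\sqrt\pi}.$$

So $Var(Z_n)$ has the stated limit, which is positive because $\bar f\ge|d|/2$. The summands of $Z_n$ are independent and bounded by $C/\sqrt{nh}\to0$. Lindeberg's condition therefore holds, and (ii) follows. ■

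### A.3 Proof of Theorem 1

We work on the event of probability one on which Proposition 1 holds. From $|\hat M(\hat s)|\ge|\hat M(0)|$ we get $\phi(\hat s)\ge\phi(0)-o(1)$, so $\hat s\to0$. In particular, $\hat M(\hat s)>0$ for large $n$, and then $\hat s$ maximizes $\hat M$ itself on $S$. Proposition 1 also gives

$$\hat M''(s)=-\phi(0)+o(1)\quad\text{uniformly for $s$ between $0$ and $\hat s$}. \tag{A9}$$

By Taylor's formula,

$$0\le\hat M(\hat s)-\hat M(0)=\hat M'(0)\hat s-\tfrac12\{\phi(0)+o(1)\}\hat s^2.$$

Thus $|\hat s|=O(|\hat M'(0)|)=O(h+\rho)$ by Propositions 1(ii) and 2(i). Since $T'$ is bounded away from zero on $I_0$, we conclude that $|\hat t_B-t_0|\le Ch|\hat s|=O(h^2+h\rho)$, which is the stated rate. ■

### A.4 Proof of Theorem 2

Since $t$ is interior to $I_T$ and $\hat s\to0$ a.s., almost surely $\hat s$ is interior to $S$ for all large $n$. Then $\hat M'(\hat s)=0$, and the mean value theorem with (A9) gives $\hat s=\hat M'(0)/\{\phi(0)+o(1)\}$. Likewise, $\hat t_B-t_0=h\hat s/\{T'(t_0)+o(1)\}$ a.s. Proposition 2 now yields

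$$\hat t_B-t_0=\frac{1+o_p(1)}{T'(t_0)}\left\{(2t-1)b+o(b)+\sqrt{\frac{2\pi h}n}\,Z_n\right\}.$$

The first two terms in braces produce the centring in (6). By Slutsky's theorem, the remaining term, multiplied by $\sqrt{n/b^{1/2}}$, is asymptotically normal with mean zero and variance

$$\frac{2\pi\sqrt{t(1-t)}}{T'(t_0)^2}\cdot\frac{3\bar f}{8\sqrt\pi\,d^2}.$$

By (2), this equals $V_B$. ■

### A.5 Proof of Corollary 1

Let $L_n$ be the left-hand side of (6), and let $\gamma=(5t/2-2)/T'(t_0)$ be the difference between the bias coefficients in (6) and (7). Since $1-t/2\neq0$, the possible left-hand sides of (7) are exactly the sequences

$$L_n+\sqrt{nb^{3/2}}\,\{\gamma+o_p(1)\}.$$

If $t=4/5$ or $nb^{3/2}\to0$, choosing this $o_p(1)$ term to be zero gives (7). Otherwise $\gamma\ne0$, and $\sqrt{nb^{3/2}}\to a\in(0,\infty]$ along a subsequence. Along it, every such sequence converges in distribution to $N(a\gamma,V_B)$ if $a<\infty$, and diverges in probability if $a=\infty$. In either case (7) fails. ■
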